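# The Exact Variance–Variability Frontier of Unconstrained Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained online linear optimization against comparator sequences whose variability is measured by a norm. For weighted norms, Jacobsen and Orabona proved a frontier of lower bounds that is tight up to polylogarithmic factors, and left the correct logarithmic dependence open. We determine this frontier with its exact constants. When no single round dominates the weighting, the squared minimax regret is a trace term plus a log-determinant term, and we identify the latter up to a factor $1+o(1)$ in every dimension. The upper bound is attained by an explicit betting algorithm built from a Riccati recursion. We also determine the frontier up to universal constants for every norm, dimension and radius, with no assumptions. Neither of the previous bounds has the correct order in general.

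## 1 Introduction

In *online linear optimization*, a learner plays $w_t\in\mathbb R^d$ in rounds $t=1,\dots,T$, and then observes a loss vector $g_t$ of Euclidean length $|g_t|\le1$. Its *dynamic regret* against $u=(u_1,\dots,u_T)\in\mathbb R^{dT}$ is
$$R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u_t\rangle .$$
Upper bounds extend to Lipschitz convex losses by linearization. Call an algorithm *$\epsilon$-safe* if $R_T(0)\le\epsilon$ on every loss sequence. Given a norm on $\mathbb R^{dT}$, the best guarantee available at radius $r$ is
$$\mathcal R=\inf_{\epsilon\text{-safe algorithms}}\ \sup_{g_1,\dots,g_T}\ \sup_{\|u\|\le r}R_T(u).$$

Jacobsen and Orabona [1] observed that this is a static regret problem in $\mathbb R^{dT}$. They studied the *weighted norms*
$$\|u\|^2=\sum_{s,t}(A^{-1})_{st}\langle u_s,u_t\rangle,\qquad \|g\|_*^2=\sum_{s,t}A_{st}\langle g_s,g_t\rangle, \tag{1}$$
where $A\in\mathbb R^{T\times T}$ is positive definite. These include the squared path-length and a Haar wavelet relaxation of it. Write
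$$\tau=\operatorname{Tr}A,\qquad C=A-\operatorname{Diag}(A),\qquad F=\|C\|_F,\qquad \rho^2=\max_t\sum_sC_{ts}^2 .$$
Their Theorem 1 takes $d=1$ and assumes $\rho^2\le2F^2/T$. If $\ell=\log_2(r\sqrt{\tau+F}/2\epsilon)$ lies between a universal constant and $T$, it states that
$$\mathcal R=\Omega\Big(\epsilon+r\sqrt{\tau+F\sqrt\ell}\Big). \tag{2}$$
Their upper bound has leading term $r\sqrt{\tau\ell}$. They name the correct logarithmic dependence, and norms that are not weighted, as directions for future work.

**Contributions.** Our main result (Sections 3 and 4) replaces both bounds by the asymptotic equality
$$\mathcal R=r\sqrt{\tau+(1+o(1))\,\Gamma_L},\qquad \Gamma_L=\min_\lambda\frac{2L-\ln\det(I-\lambda C)}{\lambda},\qquad L=\ln\frac{rF}{\epsilon\sqrt\tau}.$$
It holds in every dimension as $L\to\infty$, provided $L^{3/2}\rho=o(\Gamma_L)$. The error multiplies only $\Gamma_L$, so the formula gives the price of safety even when that price is of lower order than the regret.

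The formula shows that the Frobenius term in (2) describes one regime, where its exact coefficient is $2$. In the opposite regime the right term is $2L\lambda_{\max}(C)$. Both examples studied in [1] lie in this second regime.

Our second result (Section 5) removes all hypotheses. It determines $\mathcal R$ up to universal constants for every norm on $\mathbb R^{dT}$ and all $r,\epsilon>0$, and it implies (2).

**Related Work.** The framework of [1] builds on the sparse coding method of Zhang, Cutkosky and Paschalidis [2]. Jacobsen, Rudi, Orabona and Cesa-Bianchi [3] extended it to reproducing kernels, with $A$ as the kernel matrix. Their bounds also multiply the trace by logarithmic factors. We know of no earlier improvement of (2) for general $A$.

For static regret, the rate $r\sqrt{2T\ln(r\sqrt T/\epsilon)}$ is known, including its constant [4, 5]. Cover [6] characterized achievable one-dimensional guarantees through random signs, and Zhang and Ramdas [7] recently obtained efficient, additively sharp versions for static regret on an interval.

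Our first algorithm uses an exponential-quadratic potential, as in [4]. Its backward recursion is of the kind used in risk-sensitive control [8]. The quantity $\Gamma_L$ is the Chernoff bound for a Gaussian quadratic form, and our upper estimate of it is the computation of Laurent and Massart [9].

Our second algorithm lets an inner learner choose betting fractions, following Cutkosky and Orabona [10] and Cutkosky and Sarlós [11]. The analysis in [11] already separates the inner regret from a logarithmic term along the comparator. We replace their constraint on the fractions by a hyperbolic tangent, which makes that term tight in all regimes. Adding the plays of several algorithms is due to Cutkosky [12]. For $d=1$, the formula in Section 5 is the regret counterpart of the tail estimate of Dilworth and Montgomery-Smith [13] for Rademacher series.

**Notations.** We write $\lambda_+=\lambda_{\max}(C)$ and $\langle g,u\rangle=\sum_t\langle g_t,u_t\rangle$. Note that $\lambda_+\le\|C\|_{\rm op}\le F\le\tau$. In Sections 3 and 4 we assume $C\ne0$, so that $\lambda_+>0$. (If $C=0$, playing zero is optimal and $\mathcal R=r\sqrt\tau$.) Algorithms are deterministic. This loses nothing for expected regret, since random plays can be replaced by their means.

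For $|m|\le1$, let
$$\psi(m)=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)} .$$
This is the convex conjugate of $\ln\cosh$. We have $\psi(1)=\ln2$ and $\frac{m^2}2\le\psi(m)\le\frac{m^2(1+m^2)}2$. Also $\psi(cm)\le c^2\psi(m)$ for $c\in[0,1]$.

## 2 Wealth and information

The *wealth* of an algorithm with endowment $W_0$ is $W_t=W_0-\sum_{s\le t}\langle g_s,w_s\rangle$. Thus
$$R_T(u)=W_0-W_T-\langle g,u\rangle,\qquad \sup_{\|u\|\le r}R_T(u)=W_0-W_T+r\|g\|_* . \tag{3}$$
Our upper bounds use the following estimate of how fast wealth can be made to grow. Put $\operatorname{th}(b)=\tanh(|b|)\,b/|b|$, with $\operatorname{th}(0)=0$.

**Lemma 1.** *If $W_{t-1}>0$ and $w_t=W_{t-1}\operatorname{th}(b)$, then $W_t>0$ and*
$$\ln(W_t/W_{t-1})\ge-\langle g_t,b\rangle-\ln\cosh|b|.$$

*Proof.* By convexity, $e^{s\theta}\le\cosh\theta+s\sinh\theta$ for $|s|\le1$. Take $\theta=|b|$ and $s=-\langle g_t,b\rangle/|b|$, and divide by $\cosh\theta$. ∎

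Our lower bounds use the converse fact that wealth cannot grow faster than the information revealed by the losses.

**Lemma 2.** *Fix unit vectors $z_t$ and let $g_t=-\sigma_tz_t$, where the random signs $\sigma_t$ have conditional means $m_t=\mathbb E[\sigma_t\mid\sigma_1,\dots,\sigma_{t-1}]\in(-1,1)$. Put*
$$K=\sum_t\psi(m_t),\qquad Z=\sum_t\ln(1+m_t\sigma_t),$$
*and suppose $\mathbb EK\le\ell$. For any $\epsilon$-safe algorithm with $W_0=\epsilon$ and any $k>0$, with probability at least $1-3/k^2$,*
$$|Z-K|\le k\sqrt\ell\qquad\text{and}\qquad W_T\le k^2\epsilon\,e^{K+k\sqrt\ell}.$$

*Proof.* The law of $\sigma$ has density $e^Z$ with respect to uniform signs, under which $W_T$ has mean $\epsilon$. Hence $\mathbb E[W_Te^{-Z}]=\epsilon$. Since $W_T\ge0$, Markov's inequality gives $\mathbb P(W_T>k^2\epsilon e^Z)\le1/k^2$.

Write $|m_t|=\tanh\theta$. The $t$-th term of $Z$ has conditional mean $\psi(m_t)$ and conditional variance
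$$\theta^2\operatorname{sech}^2\theta\le2\int_0^\theta x\operatorname{sech}^2x\,dx=2\psi(m_t).$$
So $\mathbb E(Z-K)^2\le2\ell$, and Chebyshev's inequality finishes the proof. ∎

## 3 The exact frontier for weighted norms

For $k>0$, define
$$\Gamma_k=\min_{0<\lambda<1/\lambda_+}\frac{2k-\ln\det(I-\lambda C)}{\lambda}. \tag{4}$$
The minimum is attained because the objective diverges at both endpoints.

**Theorem 1.** *Consider the norm (1) and let $L=\ln\big(rF/(\epsilon\sqrt\tau)\big)$. Whenever $L\ge1$,*
$$\mathcal R\le\epsilon+r\sqrt{\tau+\Gamma_L}.$$
*Along any sequence of instances $(T,d,A,r,\epsilon)$ with*
$$L\to\infty\qquad\text{and}\qquad L^{3/2}\rho/\Gamma_L\to0, \tag{5}$$
*we have*
$$\mathcal R=r\sqrt{\tau+(1+o(1))\,\Gamma_L}.$$

The first inequality is proved in Section 4, and the rest in Appendix A.2. The following estimates, proved in Appendix A.1, help in reading the statement.

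**Proposition 1.** *The ratio $\Gamma_k/k$ is nonincreasing, and any minimizer in (4) satisfies $\lambda\Gamma_k\ge2k$. For $k\ge1$,*
$$\max\big\{2k\lambda_+,\ F/3,\ 2F\sqrt k-2k\|C\|_{\rm op}\big\}\le\Gamma_k\le2F\sqrt k+2k\lambda_+ .$$

Consequently $\Gamma_L\sim2F\sqrt L$ when $\sqrt L\,\|C\|_{\rm op}\ll F$, and $\Gamma_L\sim2L\lambda_+$ when $\sqrt L\,\lambda_+\gg F$. In between, the constant depends on the whole spectrum of $C$.

Condition (5) says that no round is too strongly coupled to the others. Since $\Gamma_L\ge F/3$, every matrix allowed in (2) satisfies it for $1\ll L\ll T^{1/3}$. For the two examples of [1] it holds for $1\ll L\ll T$. Some restriction is necessary: playing zero gives $\mathcal R\le r\sqrt{\tau+T\lambda_+}$, whereas $\Gamma_L\ge2T\lambda_+$ once $L\ge T$.

The adversary behind the lower bound generates signs that imitate a Gaussian vector with covariance $(I-\lambda C)^{-1}$. It biases each sign by a linear function of the earlier innovations. If the tilt approaches its singularity at $\lambda=1/\lambda_+$, the remaining information budget is spent on a drift along the top eigenvector.

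## 4 Attaining the frontier via a Riccati recursion

We want the final log-wealth to dominate the quadratic form
$$X=\sum_{s,t}C_{st}\langle g_s,g_t\rangle ,$$
which controls the dual norm through $\|g\|_*^2\le\tau+X$. The algorithm propagates this target backwards in time.

> **Algorithm 1: Riccati betting**
>
> **Input:** $\lambda\in(0,1/\lambda_+)$ and $W_0>0$.
>
> Set $Q_T=\lambda C$. For $t=T,\dots,1$, split off the last row and column,
> $$Q_t=\begin{pmatrix}P_t&q_t\\q_t^\top&a_t\end{pmatrix},\qquad\text{and set}\qquad Q_{t-1}=P_t+\frac{q_tq_t^\top}{1-a_t}.$$
> For $t=1,\dots,T$, compute $b_t=-\sum_{s<t}(q_t)_s\,g_s$ and play $w_t=W_{t-1}\operatorname{th}(b_t)$.

**Theorem 2.** *Let $\lambda_k$ be a minimizer in (4).*

*(a) If $L\ge1$, Algorithm 1 with $\lambda=\lambda_L$ and $W_0=\epsilon$ is $\epsilon$-safe, and $R_T(u)\le\epsilon+r\sqrt{\tau+\Gamma_L}$ for all $\|u\|\le r$.*

*(b) Add the plays of the copies with $\lambda=\lambda_k$ and $W_0=\epsilon/(2k^2)$, for $k=1,\dots,T$. This algorithm is $\epsilon$-safe. Simultaneously for all $r$ and all $\|u\|\le r$,*
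$$R_T(u)\le\epsilon+r\sqrt{\tau+\big(1+O(L^{-1}\ln L)\big)\Gamma_L}\qquad\text{whenever }L\ge2.$$

So a single algorithm attains the frontier at every radius. The proof rests on the following wealth bound.

**Lemma 3.** *Algorithm 1 is well defined, and in every dimension*
$$W_T\ge W_0\sqrt{\det(I-\lambda C)}\;e^{\lambda X/2}.$$

*Proof.* The matrix $I-Q_{t-1}$ is the Schur complement of the last entry of $I-Q_t$. By induction, every $I-Q_t$ is positive definite, $a_t<1$, and $\prod_t(1-a_t)=\det(I-\lambda C)$. The diagonal of $Q_T$ is zero and the recursion only increases diagonal entries, so $a_t\ge0$.

Let $\phi_t=\frac12\sum_{i,j\le t}(Q_t)_{ij}\langle g_i,g_j\rangle$, so that $\phi_0=0$ and $\phi_T=\lambda X/2$. Then
$$\begin{aligned}\phi_t-\phi_{t-1}&=-\langle g_t,b_t\rangle-\frac{|b_t|^2}{2(1-a_t)}+\frac{a_t|g_t|^2}2\\&\le-\langle g_t,b_t\rangle-\ln\cosh|b_t|-\tfrac12\ln(1-a_t).\end{aligned}$$
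Apply Lemma 1 and sum over $t$. ∎

*Proof of Theorem 2.* Safety holds because all wealths stay positive and the endowments sum to at most $\epsilon$. Consider a copy with parameter $\lambda_k$, where $k\ge1$ and $W_0e^k\ge rF/\sqrt\tau$. We claim that
$$r\sqrt{\tau+X}-W_T\le r\sqrt{\tau+\Gamma_k}. \tag{6}$$
This is clear if $X\le\Gamma_k$. Otherwise, Proposition 1 gives $\lambda_k/2\ge k/\Gamma_k\ge1/(4F)$. By Lemma 3 and $e^x\ge2x$,
$$W_T\ge W_0e^k\,e^{\lambda_k(X-\Gamma_k)/2}\ge\frac{r(X-\Gamma_k)}{2\sqrt\tau}\ge r\big(\sqrt{\tau+X}-\sqrt{\tau+\Gamma_k}\big).$$
Part (a) follows from (3) and (6) with $k=L$.

For (b), let $k$ be the least positive integer with $e^k\ge2k^2e^L$. Then $L\le k\le L+O(\ln L)$, and $\Gamma_k\le(k/L)\Gamma_L$. If $k\le T$, apply (6) to copy $k$ and discard the other wealths. If $k>T$, then $X\le T\lambda_+\le\Gamma_k$, and safety alone gives the bound. ∎

### 4.1 Three trade-offs in closed form

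**Squared path-length.** The norm $\|u\|^2=|u_T|^2+\sum_{t<T}|u_t-u_{t+1}|^2$ has $A_{st}=T+1-\max\{s,t\}$ [1, Proposition 2 and its proof]. The top eigenvalue of this classical matrix is $\big(4\sin^2\frac{\pi}{4T+2}\big)^{-1}$, and its diagonal is at most $T$. So $\lambda_+\sim4T^2/\pi^2$, while $F\le\tau\le T^2$ and $\rho\le T^{3/2}$. Theorem 1 gives
$$\mathcal R\sim\frac{2\sqrt2}{\pi}\,rT\sqrt L\qquad(1\ll L\ll T).$$
Here (2) gives only the order $rTL^{1/4}$.

**Haar variability.** Let $T=2^n$ and $A=H_nH_n^\top$, where $H_n$ is the unnormalized Haar matrix. Its columns are orthogonal. Each row has $n+1$ nonzero entries, all $\pm1$, in columns of squared lengths $T,T,T/2,\dots,2$. Hence $\tau=T(n+1)$ and $\lambda_+=T-n-1$. Also $\rho^2\le\max_t(A^2)_{tt}\le3T$, so $F\le\sqrt3\,T$. Therefore
$$\mathcal R=r\sqrt{T\big(\log_2T+(2+o(1))L\big)}\qquad(1\ll L\ll T).$$
The two logarithms add, whereas in the upper bound of [1] they multiply. At $L=\ln^2T$ the earlier bounds have orders $r\sqrt{T\ln T}$ and $r\sqrt{T\ln^3T}$, while $\mathcal R\sim r\sqrt{2T\ln^2T}$.

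**Exponential kernel.** Let $A_{st}=\beta^{|s-t|}$ for a fixed $\beta\in(0,1)$. Then $\tau=T$, $F^2\sim2T\beta^2/(1-\beta^2)$, and $\rho\le\|C\|_{\rm op}=O(1)$. This is the Frobenius regime, with $L=\ln(r/\epsilon)+O(1)$, and
$$\mathcal R=r\sqrt T+(1+o(1))\,r\beta\sqrt{\frac{2L}{1-\beta^2}}\qquad(1\ll L\ll\sqrt T).$$
The price of safety is additive and does not grow with the horizon.

## 5 Arbitrary norms and all radii

Now let $\|\cdot\|$ be any norm on $\mathbb R^{dT}$. The role of $\sqrt\tau$ is played by the ordinary minimax regret of the unit ball,
$$V=\inf_{\text{all algorithms}}\ \sup_g\ \sup_{\|u\|\le1}R_T(u).$$
The price of safety is the gain that an adversary can buy with $\ell$ nats of bias:
$$J_\ell(u)=\max\Big\{\sum_tm_t|u_t|:\ m\in[0,1]^T,\ \sum_t\psi(m_t)\le\ell\Big\},\qquad J_\ell=\max_{\|u\|\le1}J_\ell(u).$$

**Theorem 3.** *For every $T$ and $d$, every norm, and all $r,\epsilon>0$, with $\Lambda=\ln(e+rV/\epsilon)$,*
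$$\tfrac1{11}\,r\,(V+J_\Lambda)\le\mathcal R\le4\,r\,(V+J_\Lambda).$$
*Moreover, if an algorithm $\mathcal B$ has regret at most $\nu$ on the unit ball, then Algorithm 2 is $\epsilon$-safe and for every $u$ satisfies*
$$R_T(u)\le\epsilon+3\nu\|u\|+2J_\ell(u),\qquad\ell=\ln(e+2\nu\|u\|/\epsilon). \tag{7}$$

> **Algorithm 2: Black-box safety**
>
> For $j=0,\dots,\lceil\log_2 2T\rceil$, start a copy $\mathcal B_j$ of $\mathcal B$, and set $\eta_j=2^j/(2\nu)$ and $W_0^j=2^{-j-1}\epsilon$.
>
> In round $t$, get $b_t^j$ from $\mathcal B_j$, set $p_t^j=\operatorname{th}(\eta_jb_t^j)$, and play $w_t=\sum_jW_{t-1}^jp_t^j$.
>
> Then set $W_t^j=W_{t-1}^j(1-\langle g_t,p_t^j\rangle)$ and send the loss $(g_t+p_t^j)/2$ to $\mathcal B_j$.

For quadratic norms the frontier is explicit, even without the Kronecker structure of (1).

**Corollary 1.** *Let $\|u\|^2=\langle u,Mu\rangle$ for any positive definite $M\in\mathbb R^{dT\times dT}$. Let $\tau$ be the sum of the operator norms of the $d\times d$ diagonal blocks of $M^{-1}$. Then $\sqrt{\tau/2}\le V\le\sqrt\tau$ and, up to universal constants,*
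$$\mathcal R\asymp r\Big(\sqrt\tau+\max\Big\{\|x\|_{M^{-1}}:\ \max_t|x_t|\le1,\ \sum_t|x_t|^2\le\Lambda\Big\}\Big).$$
*In particular, (2) holds under its hypotheses.*

Both proofs are in Appendix B. For the Haar norm, the base algorithm used there costs $O(d\log T)$ per round, because each row of $H_n$ has $n+1$ nonzero entries. So Algorithm 2 attains the optimal order in $O(d\log^2T)$ time per round.

The corollary also shows that no single power of the logarithm is correct. Take $d=1$ and $M^{-1}=aa^\top+I/T$, with $a_t=t^{-\beta}$ and $\beta\in(\frac12,1)$ fixed. Then $\tau\asymp1$. For $\Lambda\le T$, every feasible $x$ satisfies
$$|\langle a,x\rangle|\le\sum_{t\le\Lambda}a_t+\Big(\Lambda\sum_{t>\Lambda}a_t^2\Big)^{1/2}=O(\Lambda^{1-\beta}),$$
and the indicator of $\{t\le\Lambda\}$ attains this order. Hence $\mathcal R\asymp r\Lambda^{1-\beta}$, and every exponent in $(0,\frac12)$ occurs.

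## 6 Conclusion

We have determined the variance–variability frontier up to universal constants for all norms, and with exact constants for weighted norms satisfying (5). Our results concern a known horizon and worst-case losses. The adaptivity to $|g_t|$ in [1, 3] can be retained by adding the plays of those algorithms to ours and splitting $\epsilon$ between them.

Two questions remain. One is the exact constant when (5) fails. The other is computational: each copy of Algorithm 1 needs a matrix factorization and $O(dT)$ time per round, and it would be useful to reduce this cost for structured kernels.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

Let $f(\lambda)=-\ln\det(I-\lambda C)$. Apply $-\ln(1-x)-x=\int_0^x\frac{s}{1-s}\,ds$ to the eigenvalues of $\lambda C$, which sum to zero. This gives
$$\frac{F^2}{2(1/\lambda+\|C\|_{\rm op})}\le\frac{f(\lambda)}\lambda\le\frac{F^2}{2(1/\lambda-\lambda_+)}. \tag{8}$$
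In particular $f\ge0$. This proves the first two assertions and $\Gamma_k\ge2k\lambda_+$.

The upper bound follows by taking $1/\lambda=\lambda_++F/(2\sqrt k)$. With $y=1/\lambda+\|C\|_{\rm op}$, the objective in (4) is at least
$$2ky+\frac{F^2}{2y}-2k\|C\|_{\rm op}\ge2F\sqrt k-2k\|C\|_{\rm op}.$$
Finally, if $\lambda F\le2$ then $2k/\lambda\ge F$. Otherwise the left side of (8) is at least $F/3$. ∎

### A.2 Proof of Theorem 1

Write $\Gamma=\Gamma_L$. Since $F\le\tau$ and $F\le3\Gamma$,
$$\frac F{\sqrt\tau}\sqrt{\tau+\Gamma}\le F+\Gamma\le4\Gamma. \tag{9}$$
Theorem 2(a) gives $\mathcal R/r\le\sqrt{\tau+\Gamma}+e^{-L}F/\sqrt\tau$. Squaring and using (9) yields $(\mathcal R/r)^2\le\tau+(1+o(1))\Gamma$.

For the lower bound, fix $\delta\in(0,1/20)$ and an $\epsilon$-safe algorithm. All $O(\cdot)$ and $o(\cdot)$ terms below may depend on $\delta$, but not on the algorithm.

**Step 1: a Gaussian target.** Put $\ell=L/(1+\delta)^4$ and
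$$\Sigma=(I-\lambda C)^{-1},\qquad\kappa=\tfrac12(\operatorname{Tr}\Sigma-T-\ln\det\Sigma).$$
The quantity $\kappa\ge0$ is continuous in $\lambda$ and vanishes at $0$. Choose the smallest $\lambda>0$ at which one of the following holds:
$$\text{(i) }\kappa=\ell,\qquad\text{(ii) }\lambda=\frac L{\delta\Gamma},\qquad\text{(iii) }\lambda\lambda_+=1-\delta .$$
Then $\kappa\le\ell$ and $\Sigma\preceq I/\delta$, and (5) gives $\lambda\rho=o(L^{-1/2})$.

If (iii) holds, choose $\mu\in\mathbb R^T$ with $C\mu=\lambda_+\mu$ and $\|\mu\|_2^2=2(\ell-\kappa)$. In this case
$$|\mu_t|\le\frac{\rho\|\mu\|_2}{\lambda_+}\le\frac{\sqrt{2L}\,\lambda\rho}{1-\delta}=o(1).$$
Otherwise set $\mu=0$.

The identity $\lambda C\Sigma=\Sigma-I$ gives $\lambda\operatorname{Tr}(C\Sigma)=2\kappa+f(\lambda)\ge0$. Therefore
$$(1-4\delta)\Gamma\le\frac\ell L\Gamma\le\Gamma_\ell\le\frac{2\ell+f(\lambda)}\lambda=\operatorname{Tr}(C\Sigma)+\frac{2(\ell-\kappa)}\lambda .$$
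The last term is zero in case (i), at most $2\delta\Gamma$ in case (ii), and equal to $\mu^\top C\mu/(1-\delta)$ in case (iii). In all cases,
$$\operatorname{Tr}(C\Sigma)+\mu^\top C\mu\ge(1-7\delta)\Gamma. \tag{10}$$

**Step 2: a causal factorization.** Write $\Sigma=UDU^\top$, where $U=I+B$, $B$ is strictly lower triangular, and $D=\operatorname{diag}(D_1,\dots,D_T)\succ0$. Since $C$ has zero diagonal,
$$1=(\Sigma^{-1})_{tt}=\sum_s\frac{(U^{-1})_{st}^2}{D_s}\ge\frac1{D_t}.$$
Thus $D\succeq I$ and $UU^\top\preceq\Sigma$, so $\|U\|_{\rm op}$ and $\|B\|_{\rm op}$ are $O(1)$.

Let $\beta_t^2=\sum_sB_{ts}^2$. Then $\Sigma_{tt}\ge D_t+\beta_t^2$. The identity $\Sigma=I+\lambda C+\lambda^2C\Sigma C$ gives $\Sigma_{tt}\le1+\lambda^2\rho^2/\delta$. Hence
$$\max_t\,(D_t-1+\beta_t^2)=o(1/L). \tag{11}$$
Also $2\kappa\ge\|B\|_F^2+\sum_t(D_t-1-\ln D_t)\ge\|B\|_F^2$, so
$$\|\mu\|_2^2+\|B\|_F^2\le2\ell. \tag{12}$$

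**Step 3: the adversary.** Recursively define $y_t=\mu_t+\sum_{s<t}B_{ts}\xi_s$, and let $m_t$ be $y_t$ clipped to $[-\delta,\delta]$. Draw a sign $\sigma_t$ with conditional mean $m_t$, and put $\xi_t=\sigma_t-m_t$. The loss is $g_t=-\sigma_tz$ for a fixed unit vector $z$, so that $\|g\|_*^2=\tau+\sigma^\top C\sigma$.

The $\xi_t$ are martingale differences with conditional variance at most $1$, and $1-\delta\le|\xi_t|\le1+\delta$. For a fixed vector $h$ and a fixed symmetric matrix $H$, orthogonality of martingale increments gives
$$\mathbb E(h^\top\xi)^2\le\|h\|_2^2,\qquad\mathbb E\Big(\sum_{s\ne t}H_{st}\xi_s\xi_t\Big)^2\le2\|H\|_F^2 . \tag{13}$$
Both $h^\top\xi$ and the off-diagonal sum have mean zero.

Eventually $\max_t|\mu_t|\le\delta/2$. The Azuma–Hoeffding inequality then gives
$$\mathbb P(|y_t|>\delta)\le2e^{-\delta^2/(8\beta_t^2)}=O(\beta_t^4),$$
the probability being zero if $\beta_t=0$. By (11) and (12), $\sum_t\beta_t^4=o(1)$. So with probability $1-o(1)$ no clipping occurs, and then
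$$\sigma=\mu+U\xi. \tag{14}$$

**Step 4: the learner gains little.** Since $|m_t|\le\min\{\delta,|y_t|\}$,
$$K=\sum_t\psi(m_t)\le\tfrac{1+\delta^2}2\,\|\mu+B\xi\|_2^2 .$$
By (12) and (13), $\mathbb EK\le2L$. Now expand $\|\mu+B\xi\|_2^2$. Its constant and diagonal terms total at most $2(1+\delta)^2\ell$. By (13), the remaining terms have second moment
$$O\big(\|B^\top\mu\|_2^2+\|B^\top B\|_F^2\big)=O(L).$$
Hence $K\le L/(1+\delta)+o(L)$ with probability $1-o(1)$. Apply Lemma 2 with budget $2L$ and $k=L^{1/4}$. With probability $1-o(1)$,
$$W_T\le\epsilon\,e^{L/(1+\delta)+o(L)}=o(rF/\sqrt\tau). \tag{15}$$

**Step 5: the comparator gains much.** Let $H=U^\top CU$. Then $\lambda H=U^\top U-D^{-1}$, so every $H_{tt}$ is nonnegative. By (11),
$$\operatorname{Tr}(C\Sigma)=\sum_tD_tH_{tt}\le(1+o(1))\operatorname{Tr}H .$$
We can write
$$(\mu+U\xi)^\top C(\mu+U\xi)=\mu^\top C\mu+\sum_tH_{tt}\xi_t^2+N,$$
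where
$$N=2\lambda_+\mu^\top U\xi+\sum_{s\ne t}H_{st}\xi_s\xi_t .$$
By (10) and $\xi_t^2\ge(1-\delta)^2$, the first two terms eventually total at least $(1-10\delta)\Gamma$ on every outcome.

The variable $N$ is centered. By (13) and Proposition 1, $\mathbb EN^2=O(L\lambda_+^2+F^2)=O(\Gamma^2)$. Cantelli's inequality gives
$$\mathbb P(N>-\delta\Gamma)\ge\frac{\delta^2\Gamma^2}{\mathbb EN^2+\delta^2\Gamma^2},$$
which is bounded away from zero.

So eventually some sign sequence satisfies (14), (15) and $N>-\delta\Gamma$ together. Applying (3) to it, and recalling that the algorithm was arbitrary,
$$\mathcal R/r\ge\sqrt{\tau+(1-11\delta)\Gamma}-o(F/\sqrt\tau).$$
The right side is eventually positive, because $F\le\tau$. Squaring and using (9) gives $(\mathcal R/r)^2\ge\tau+(1-11\delta-o(1))\Gamma$. Let $\delta\to0$. ∎

## B Proofs for Section 5

We use the Khinchin–Kahane inequality [14]: for independent uniform signs $\sigma_t$ and vectors $x_t$ in any normed space,
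$$\mathbb E\Big\|\sum_t\sigma_tx_t\Big\|\ge\Big(\tfrac12\,\mathbb E\Big\|\sum_t\sigma_tx_t\Big\|^2\Big)^{1/2}. \tag{16}$$

### B.1 Proof of Theorem 3

**Properties of $J$.** Fix $u\ne0$, let $n$ be the number of nonzero $u_t$, and write $u_t=|u_t|z_t$ with $|z_t|=1$. The bound $\psi(cm)\le c^2\psi(m)$ shows that $J_\ell(u)/\sqrt\ell$ is nonincreasing in $\ell$.

Against the losses $\sigma_tz_t$ with uniform signs, every learner has expected loss zero. Comparing with $\pm u/\|u\|$ and using (16) gives $V\|u\|\ge\|u\|_2/\sqrt2$. Since $\psi(m)\ge m^2/2$,
$$J_\ell(u)\le\sqrt{2\ell}\,\|u\|_2\le2\sqrt\ell\,V\|u\|. \tag{17}$$

If $\ell\ge n\ln2$, then $J_\ell(u)=\sum_t|u_t|$. If $0<\ell<n\ln2$, there is an $\eta_*>0$ such that $m_t=\tanh(\eta_*|u_t|)$ satisfies $\sum_t\psi(m_t)=\ell$. The Fenchel–Young inequality $m\theta\le\psi(m)+\ln\cosh\theta$ is an equality at $m=\tanh\theta$. So this $m$ is optimal, and
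$$\eta_*J_\ell(u)=\ell+\sum_t\ln\cosh(\eta_*|u_t|)\ge\ell. \tag{18}$$

**Lower bound.** Dividing all plays by $r$ shows that $\mathcal R\ge rV$. If $\Lambda\le16$, then $J_\Lambda\le8V$ by (17), and we are done. Otherwise put $\ell=(\sqrt\Lambda-2)^2$, and fix an $\epsilon$-safe algorithm and a comparator with $\|u\|=r$. We claim that some loss sequence satisfies
$$-\langle g,u\rangle\ge\Big(1-\frac2{\sqrt\ell}\Big)J_\ell(u),\qquad W_T\le4\epsilon\,e^{\ell+2\sqrt\ell}. \tag{19}$$

If $\ell\ge n\ln2$, take $g_t=-z_t$ where $u_t\neq0$, and $g_t=0$ elsewhere. The wealth is nonnegative and averages to $\epsilon$ over the $2^n$ sign changes of this sequence. So $W_T\le2^n\epsilon\le\epsilon e^\ell$, and (19) holds.

Otherwise apply Lemma 2 with $m_t=\tanh(\eta_*|u_t|)$ and $k=2$. Here $K=\ell$, and (18) gives $Z-\ell=\eta_*\big(-\langle g,u\rangle-J_\ell(u)\big)$ and $1/\eta_*\le J_\ell(u)/\ell$. This proves (19).

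By monotonicity of $J_\ell(u)/\sqrt\ell$ and (17), the first bound in (19) is at least
$$(1-4/\sqrt\Lambda)J_\Lambda(u)\ge J_\Lambda(u)-8rV.$$
The second equals $4(e\epsilon+rV)e^{-2\sqrt\Lambda}$, which is at most $\epsilon+rV$. So (3) gives $R_T(u)\ge J_\Lambda(u)-9rV$. Maximizing over $u$,
$$r(V+J_\Lambda)\le\mathcal R+10rV\le11\,\mathcal R.$$

**Upper bound.** Algorithm 2 is $\epsilon$-safe by Lemma 1. Fix $u\ne0$, put $v=u/\|u\|$, and let $\ell$ be as in (7). If $\ell\ge n\ln2$, safety already gives $R_T(u)\le\epsilon+J_\ell(u)$. So assume $\ell<n\ln2<T$.

The function $f_t(b)=\langle g_t,b\rangle+\eta_j^{-1}\ln\cosh(\eta_j|b|)$ is convex. Its gradient at $b_t^j$ is $g_t+p_t^j$, which has length at most $2$. Lemma 1 and the guarantee of $\mathcal B_j$ give
$$-\frac1{\eta_j}\ln\frac{W_T^j}{W_0^j}\le\sum_tf_t(b_t^j)\le\sum_tf_t(v_t)+2\nu .$$
Substitute this bound on $-\langle g,v\rangle$ into $R_T(u)\le\epsilon-W_T^j-\|u\|\langle g,v\rangle$. Then use $c\ln(W/W_0)-W\le c\ln\frac c{eW_0}$ with $c=\|u\|/\eta_j$. Since $\eta_jW_0^j=\epsilon/(4\nu)$, the last logarithm is at most $\ell$. Thus for every $j$,
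$$R_T(u)\le\epsilon+\|u\|\big(2\nu+\Phi(\eta_j)\big),\qquad\Phi(\eta)=\frac{\ell+\sum_t\ln\cosh(\eta|v_t|)}\eta .$$

Take $\eta_*$ from (18) for $v$, so that $\Phi(\eta_*)=J_\ell(v)$. By (17), $\eta_*\ge\ell/J_\ell(v)\ge\eta_0$. Choose the largest $j$ with $\eta_j\le\eta_*$.

- If $j$ is not the last index, then $\eta_j\ge\eta_*/2$, so $\Phi(\eta_j)\le2J_\ell(v)$.
- If $j$ is the last index, then $\ell/\eta_j\le\nu$. Since $\ln\cosh(\eta a)/\eta$ is nondecreasing in $\eta$, we get $\Phi(\eta_j)\le\nu+J_\ell(v)$.

This proves (7).

For $\nu$ close to $V$ and $\|u\|\le r$ we have $\ell\le2\Lambda$, so $2J_\ell(u)\le3rJ_\Lambda$. Letting $\nu\downarrow V$ gives $\mathcal R\le\epsilon+3r(V+J_\Lambda)$, which suffices if $\epsilon\le rV$. If $\epsilon>rV$, a nearly minimax algorithm for the unit ball, scaled by $r$, is itself $\epsilon$-safe. In that case $\mathcal R=rV$. ∎

### B.2 Proof of Corollary 1

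Let $A_{st}$ denote the $d\times d$ blocks of $M^{-1}$. Gradient descent from the origin in the inner product of $M$, with step size $\eta=\tau^{-1/2}$, plays $-\eta\sum_{s<t}A_{ts}g_s$ in round $t$. Its regret on the unit ball is at most
$$\frac1{2\eta}+\frac\eta2\sum_t\langle g_t,A_{tt}g_t\rangle\le\sqrt\tau .$$
Conversely, let $g_t=\sigma_tz_t$, with uniform signs and $z_t$ a top unit eigenvector of $A_{tt}$. Then (16) gives $V\ge\sqrt{\tau/2}$.

By duality,
$$J_\Lambda=\max\Big\{\|x\|_{M^{-1}}:\ \max_t|x_t|\le1,\ \sum_t\psi(|x_t|)\le\Lambda\Big\}.$$
Since $m^2/2\le\psi(m)\le m^2$, this lies between the maximum in the statement and $\sqrt2$ times it. The formula now follows from Theorem 3.

Finally, assume the hypotheses of (2), with $\ell$ as defined there. Since $\sqrt{\tau+F}/2\le V$, we have $\ell\le2\Lambda$ and $\epsilon\le rV$. Let $\rho_t$ be the length of the $t$-th row of $C$. For uniform signs $\sigma$, put
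$$x_t=\sqrt{\ell/2}\;\frac{\rho_t}F\operatorname{sign}\big((C\sigma)_t\big).$$
Then $|x_t|\le\sqrt{\ell/T}\le1$ and $\sum_tx_t^2\le\Lambda$, so $\|x\|_A\le J_\Lambda$. Each $x_t$ is independent of $\sigma_t$. By Cauchy–Schwarz and (16),
$$J_\Lambda\sqrt\tau\ge\mathbb E\,x^\top A\sigma=\mathbb E\,x^\top C\sigma\ge\tfrac12F\sqrt\ell .$$
Hence $F\sqrt\ell\le\tau+J_\Lambda^2$, and (2) follows from Theorem 3. ∎
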